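# Point-Identification of Latent Class Models with Imperfect Proxies in Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent class model explains $n$ conditionally independent proxies by a hidden variable with $k$ values. The best general guarantee for recovering its parameters (Gordon et al., 2024) requires $2k-1$ proxies that each separate all latent values by a margin $\zeta$. Locating these proxies takes time $n^{2k}$, and the sample complexity was left undetermined for $\zeta$ near $1/k$. We resolve all three issues. Our only structural requirement is that every set of $c\ge2$ latent values is split by $2c-1$ proxies, so every proxy may be imperfect. The number $2c-1$ cannot be lowered. Under this requirement we recover the model in time $O(n^2\log n)$ for fixed $k$, margin, smallest weight and accuracy. The method groups latent values into equivalence classes and acquires proxies through a rank condition across subpopulations. For separated models we also determine the sample complexity at small error $\varepsilon$, up to a factor $e^{O(k)}$, as $\varepsilon^{-2}(k\zeta)^{-(4k-2)}$.

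## 1 Introduction

Adjusting for a discrete latent confounder requires its distribution and its effect on the observed variables. When these variables are independent given the confounder, the task is to identify a mixture of $k$ product distributions. Gordon et al. (2024) solve it with $(1/\zeta)^{O(k)}$ samples, provided that $2k-1$ proxies are *separated*: each has $k$ conditional means that differ pairwise by at least $\zeta$.

Their result leaves three questions.

1. Is there a comparable guarantee when every proxy merges some latent values?
2. Can useful proxies be found without the $n^{2k}$ search over subsets? For learning unrestricted mixtures, statistical query algorithms need complexity $n^{\Omega(\sqrt k)}$ (Chen & Moitra, 2019).
3. What is the true sample complexity? Gordon et al. point out a gap between their upper bound and their lower bound $(1/(k\zeta))^{\Omega(k)}$. At $\zeta=\Theta(1/k)$, the known bounds are $k^{O(k)}$ and $e^{\Omega(k)}$.

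Our starting point is an idea of Rahiminasab et al. (2026) from domain adaptation. They group the latent values that a proxy cannot distinguish into latent equivalent classes (LECs). They then replace injectivity of the proxy by a rank condition on how several environments mix these classes. We have only one population, but conditioning on some proxies creates subpopulations related by latent shift. We use these as environments, and make the following contributions.

- **Stable identification from imperfect proxies:** If every set of $c\ge 2$ latent values is split with margin $\zeta$ by $2c-1$ proxies, the moments of order at most $2k-1$ determine the parameters stably (Theorem 1).
- **Sharp sample complexity:** For separated models we obtain the base $\Theta(1/(k\zeta))$ and the exact exponent $4k-2$. This closes the gap above (Theorem 2).
- **Rank-based Proxy Acquisition (RPA):** We reduce the $n$ proxies to a sufficient pool of size $\mathrm{poly}(k)$, using statistics that involve at most two new proxies at a time. This replaces $n^{2k}$ by $n^2\log n$ (Theorems 3 and 4).

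## 2 Problem formulation

Let $k\ge2$ and $0<\zeta\le1$. The latent variable $U\in[k]$ has weights $\pi_u=P(U=u)\ge\pi_{\min}>0$. The proxies $W_1,\dots,W_n\in\{0,1\}$ are independent given $U$, with means $m_{iu}=P(W_i=1\mid U=u)$. A proxy with values in $[0,1]$ can be replaced by a Bernoulli draw with that mean.

Proxy $i$ **$\zeta$-splits** a set $C\subseteq[k]$ if $|m_{iu}-m_{iv}|\ge\zeta$ for some $u,v\in C$.

**Assumption 1 ($\zeta$-diversity).** Every $C\subseteq[k]$ with $|C|\ge2$ is $\zeta$-split by at least $2|C|-1$ proxies.

Two stronger conditions will also appear.

1. A model is **pairwise $\zeta$-separated** if every pair of latent values is $\zeta$-split by $2k-1$ proxies. These proxies may depend on the pair.
2. A model is **$\zeta$-separated** if the same $2k-1$ proxies work for all pairs. This is the assumption of Gordon et al. (2024), and it forces $\zeta\le1/(k-1)$.

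**Problem:** Given $k,\zeta,\pi_{\min}$ and $N$ independent copies of $W$, estimate every $\pi_u$ and $m_{iu}$ to error $\varepsilon\le1$, up to one relabeling of $[k]$.

**Learning setup:** The learner is not told which proxies witness the assumption. The other proxies have arbitrary means. Running times count arithmetic operations.

> **Motivating Example: Disease subtypes from a large test panel**
>
> **Setting:** Each of $k\ge3$ subtypes has three tests whose positive rate is higher by $\zeta$ in that subtype and constant across the others. None of these tests is separated. However, every set $C$ with $|C|\ge2$ is split by $3|C|$ of them, so Assumption 1 holds. The tests are hidden among many others.
>
> **Goal:** Recover the prevalences and all response rates without enumerating subsets of the panel.

## 3 Notation and Background

**Notation:** We write $m_i=(m_{iu})_u\in\mathbb R^k$, and set $W_0=1$ and $m_0=\mathbf 1$. Vectors are multiplied entrywise, and $\langle x\rangle=\sum_u\pi_ux_u$. For $A\subseteq[n]$, let $W_A=\prod_{i\in A}W_i$ and $m_A=\prod_{i\in A}m_i$. The moment $\mathbb E[W_A]=\langle m_A\rangle$ has order $|A|$.

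### 3.1 Product bridges

A **bridge** of degree $d$ is a product $f$ of $d$ factors $\pm(W_i-t_i)$, with distinct indices $i$ and with $t_i\in[0,1]$. Its conditional mean
$$f(u)=\mathbb E[f\mid U=u]=\prod_i\pm(m_{iu}-t_i)$$
vanishes whenever one of the $t_i$ equals $m_{iu}$. The absolute values of the coefficients of $f$ sum to at most $2^d$. Hence, if two models have moments of order at most $d$ within $\delta$ of each other, then
$$|\mathbb E f-\mathbb E' f|\le2^d\delta. \tag{1}$$

### 3.2 Maximal-volume selection

The following is a local-search form of the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001).

**Lemma 1 (Row selection).** Let $\hat M$ have entries in $\{0,\frac1N,\dots,1\}$ and be entrywise within $\delta$ of a matrix of rank at most $k$. With $\mathrm{poly}(k)\log(2N)$ operations per entry, one can select at most $k$ rows with the following property. Every row of $\hat M$ is entrywise within $2(k+1)^2\delta$ of a linear combination of the selected rows with coefficients in $[-2,2]$.

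*Proof.* See Appendix A.1.

## 4 Point-identification of the model

We first describe what a pool of imperfect proxies can isolate. We then turn to stability and sample complexity.

### 4.1 Imperfect proxies and LECs

We need a finite-resolution version of the classes of Rahiminasab et al. (2026). Fix $0<\eta\le1$.

**Definition 1 (LECs at resolution $\eta$).** Sort $m_{i1},\dots,m_{ik}$ and cut the list at every gap of size at least $\eta$. The resulting groups of latent values are the LECs of proxy $i$. For a pool $Q\subseteq[n]$, let $s_Q(C)$ be the number of proxies in $Q$ for which $C$ meets more than one LEC.

Different LECs of a proxy occupy intervals at distance at least $\eta$. Each LEC has diameter less than $kη$.

For $A\subseteq Q$, the subpopulation $\{W_A=1\}$ has latent weights proportional to $\pi m_A$. The conditional laws of the proxies outside $Q$ are unchanged in it. We call these subpopulations the **environments** of $Q$. A bridge on $Q$ forms a linear combination of their weight vectors.

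### 4.2 Theoretical results

The environments may fail to span $\mathbb R^k$. Even then, their span contains a nonnegative vector supported exactly on a least-resolved set of latent values.

**Lemma 2 (Cross-environment isolation).** Let $C$ minimize $s_Q(C)-|C|$ over nonempty subsets of $[k]$. There is a bridge $f_C$ on $Q$, of degree $k-|C|$, with
$$f_C(u)=0\quad(u\notin C),\qquad f_C(u)\ge\eta^{k-|C|}\quad(u\in C).$$

*Proof.* See Appendix A.2.

Bridges also allow us to compare two candidate models.

**Theorem 1 (Stable identification).** Let $(\pi,m)$ and $(\pi',m')$ be $k$-class models whose moments of order at most $2k-1$ differ by at most $\delta$, and let $\min_u\pi_u\ge\pi_{\min}$. Assume one of the following:

1. Both models are $\zeta$-diverse, and $\kappa=(8/\zeta)^{2k-1}$.
2. Both models are $\zeta$-separated, and $\kappa=(2200/(k\zeta))^{2k-1}$.

If $\kappa\delta\le\pi_{\min}/(8k)$, then after relabeling, for all $i$ and $u$,
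$$|\pi_u-\pi'_u|\le9k\kappa\delta,\qquad |m_{iu}-m'_{iu}|\le\frac{\zeta\kappa\delta}{4\pi_u}.$$

*Proof sketch.* Suppose that $u$ has no nearby class in the second model. A matching then assigns each of the other $2k-1$ classes its own proxy, and the resulting bridge contradicts (1). So $u$ has a partner, and a second bridge compares the two. For separated models, averaging over matchings improves the typical factor from $\zeta$ to $k\zeta$. Appendix A.3 gives the full proof.

**Theorem 2 (Sample complexity of separated models).** There are absolute constants $c_0,C_0>0$ such that the following hold for estimation to error $\varepsilon$ with probability $0.9$.

1. For every $\zeta$-separated model, it suffices to have
$$N=\Big(\frac{C_0}{k\zeta}\Big)^{4k-2}\frac{\log n}{\pi_{\min}^2\varepsilon^2}.$$
2. Let $n=2k-1$, $\pi_{\min}=1/(2k)$ and $\zeta\le1/(4k)$. For $\varepsilon\le\varepsilon_0(k,\zeta)$, every estimator for this class needs
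$$N\ge\Big(\frac{c_0}{k\zeta}\Big)^{4k-2}\frac1{\varepsilon^2}.$$

*Proof.* See Appendix A.4.

In particular, the dependence on $k$ at $\zeta=\Theta(1/k)$ is at most $e^{O(k)}$, which matches the previously known exponential lower bound.

## 5 Rank-based Proxy Acquisition (RPA)

Fitting all moments in Theorem 1 would take time $n^{\Omega(k)}$. RPA first finds a small pool that preserves Assumption 1. It has three steps: **initialization**, **proxy selection** and **model fitting**.

### 5.1 Initialization

Set
$$\eta=\frac{\zeta}{4k^2},\qquad \kappa=\Big(\frac{16}{\eta}\Big)^{2k-1},\qquad \delta=\frac{\varepsilon\pi_{\min}}{40k\kappa}. \tag{2}$$
Draw $N=\Theta(\delta^{-2}k\log n)$ samples. By Hoeffding's inequality, with probability at least $0.99$, all empirical moments of order at most $2k-1$ are accurate to $\delta$. We compute a moment only when it is needed. The pool starts as $Q=\varnothing$.

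### 5.2 Acquisition function and proxy selection

Repeat the following round $100k^4$ times.

1. Put each proxy outside $Q$ into a candidate set $I$ independently with probability $1/k$. Put the remaining outside proxies, and the index $0$, into a probe set $J$.
2. Form the matrix
$$\hat M_{i,(A,j)}=\hat{\mathbb E}[W_iW_jW_A],\qquad i\in I,\quad j\in J,\quad A\subseteq Q,\quad |A|\le k-1.$$
3. Add to $Q$ the candidates selected by Lemma 1.

Call $Q$ **saturated** if $s_Q(\{u,v\})\ge2k-1$ for every pair $\{u,v\}$ that is $\zeta$-split by some proxy outside $Q$.

**Theorem 3 (Acquisition).** Suppose that Assumption 1 holds and that the empirical moments are accurate to $\delta$. With probability at least $0.97$, RPA produces a saturated pool of size at most $100k^5$.

The model restricted to a saturated pool is $\eta$-diverse. It is pairwise $\eta$-separated if the full model is pairwise $\zeta$-separated.

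*Proof sketch.* If the pool isolates every latent value, the rows of $\hat M$ reveal the linear relations among the candidates. Otherwise, Lemma 2 isolates a set $C$ that is split by more than $|C|$ outside proxies. One of these is spanned on $C$ by the others and the constant vector. Positivity of $f_C$ makes its variation visible through the probes. Appendix B gives the full proof.

### 5.3 Model fitting

For each $i\in[n]$, find an $(\eta/2)$-diverse model on $Q\cup\{i\}$ whose moments of order at most $2k-1$ are within $\delta$ of the empirical ones. Each such problem has only $\mathrm{poly}(k)$ unknowns. Align the labels of the $n$ solutions using their coordinates in $Q$.

**Theorem 4 (Identification in near-quadratic time).** With probability at least $0.9$, RPA estimates all parameters to error $\varepsilon$, with the following resources.

1. For every $\zeta$-diverse model, it uses
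$$N=k^{O(k)}\,\zeta^{-(4k-2)}\,(\pi_{\min}\varepsilon)^{-2}\log n$$
samples and time $n^2k^{O(k)}N+n\,2^{\mathrm{poly}(k)}\,\mathrm{polylog}\,N$.
2. For every pairwise $\zeta$-separated model, a spectral implementation uses
$$N=(k/\zeta)^{O(k)}\,\pi_{\min}^{-O(1)}\,\varepsilon^{-2}\log n$$
samples and time $n^2k^{O(k)}N$.

*Proof.* See Appendix A.5.

By Theorem 2, the exponent of $\zeta$ in part 1 is optimal.

## 6 Comparison of guarantees

Our results are theoretical, and we report no experiments. The table omits factors depending on $\pi_{\min}$ and $\varepsilon$, as well as logarithmic factors. In every row, the useful proxies are unknown.

| Result | Assumption | Samples | Dependence of time on $n$ |
|---|---|---|---|
| Gordon et al. (2021) | $3k-3$ separated proxies | $(1/\zeta)^{O(k^2\log k)}$ | $n^{O(k)}$ |
| Gordon et al. (2024) | $\zeta$-separated | $(1/\zeta)^{O(k)}$ | $n^{2k}$ |
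| Theorem 2 | $\zeta$-separated | $(\Theta(1)/(k\zeta))^{4k-2}$ | statistical result only |
| Theorem 4 | $\zeta$-diverse | $k^{O(k)}\zeta^{-(4k-2)}$ | $n^2$ |

For $\zeta$-separated models, Theorem 4(2) gives total time $n^2(2/\zeta)^{O(k)}$ under the same conventions.

## 7 Related work

**Identification of product mixtures:** Exact results include those of Allman et al. (2009) and Tahmasebi et al. (2018). The count $2|C|-1$ is not new. With "$\zeta$-split" replaced by "nonconstant", Assumption 1 is the hypothesis of the uniqueness theorem of Lovitz & Petrov (2023), specialized to binary proxies. We add a stability bound, a sample complexity and an algorithm.

Gordon & Schulman (2022) show that the count $|C|-1$ makes the vectors $m_A$ span $\mathbb R^k$, and that $k-1$ proxies then suffice. Lemma 2 and the spanning argument in Appendix A.5 are quantitative relatives of these facts. Product test functions appear in Gordon et al. (2024). Moment-matching lower bounds and the exponent $4k-2$ are familiar from univariate mixtures (Heinrich & Kahn, 2018).

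**Learning without identification:** Feldman et al. (2008) and Chen & Moitra (2019) estimate the observed distribution without separation, with running times $n^{O(k^3)}$ and $n^{O(k^2)}$ in $n$. Chen and Moitra use barycentric spanners (Awerbuch & Kleinberg, 2008) of the vectors $m_i$, which they locate by exhaustive search.

**Imperfect proxies under latent shift:** We take three ideas from Rahiminasab et al. (2026): LECs, spanning by environment weights, and acquisition aimed at rank. Their goal is a target predictor and their environments are observed. Our proofs do not rely on their theorems.

## 8 Discussion

The following cases mark the limits of the results.

- **Violation of Assumption 1:** The count cannot be lowered for any size $2\le c\le k$. Give a set $C$ of $c$ classes distinct interior means on $2c-2$ identically distributed proxies. Give every other class $2k-1$ proxies that respond only to it. For small $\zeta$, only $C$ violates the assumption, and by one proxy. The curve in Appendix A.4, applied within $C$, changes the parameters without changing the observed law. Particular models can nevertheless be identifiable without the assumption.
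- **Factors depending on $k$:** RPA uses $k^{O(k)}$ times as many samples as the lower bound requires. Without pairwise separation, its fitting step also costs $2^{\mathrm{poly}(k)}$. We do not claim that these factors are optimal.
- **Competitors outside the class:** Theorem 1 compares two models that both satisfy its assumption. This is enough for estimation, because the fitting step enforces diversity.

## 9 Conclusion

Latent class models can be recovered stably even when no proxy is injective. An optimal counting condition suffices, and it also lets us find the useful proxies in time near-quadratic in their number. For separated models, the sample complexity is governed by $(k\zeta)^{-(4k-2)}$.

## A Proof of theorems

### A.1 Proof of Lemma 1

Let $r=\min(k,\operatorname{rank}\hat M)$. If $r=0$, select nothing. Otherwise, $r$ steps of Gaussian elimination find a nonsingular $r\times r$ submatrix $B$.

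Whenever replacing at most one row and at most one column more than doubles $|\det B|$, make that replacement. Nonzero $r\times r$ minors have absolute value between $N^{-k}$ and $k!$, so there are $O(k\log(kN))$ replacements. Each search costs $\mathrm{poly}(k)$ operations per entry. Select the rows of the final $B$.

For any row $i$, choose the combination of selected rows that agrees with it on the columns of $B$. By Cramer's rule, its coefficients lie in $[-2,2]$.

Suppose that its residual $\rho$ in some column $j$ is nonzero. Then $r=k$. The matrix $B^+$ obtained by adding row $i$ and column $j$ to $B$ satisfies $|\det B^+|=|\rho\det B|$. All its cofactors are at most $2|\det B|$ in absolute value, so the entries of its inverse are bounded by $2/|\rho|$.

By hypothesis, $B^+-E$ is singular for some $E$ with entries bounded by $\delta$. In the maximum row-sum norm,
$$1\le\|(B^+)^{-1}\|\,\|E\|\le\frac{2(k+1)^2\delta}{|\rho|}.\qquad\blacksquare$$

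### A.2 Proof of Lemma 2

Join $v\notin C$ to $i\in Q$ if $C$ lies in one LEC of proxy $i$ and $v$ lies in another. A set $D\subseteq[k]\setminus C$ has exactly $s_Q(C\cup D)-s_Q(C)$ neighbors. By minimality of $C$, this is at least $|D|$. Hall's theorem therefore gives distinct neighbors $i(v)$ for all $v\notin C$.

The factor $W_{i(v)}-m_{i(v),v}$ has conditional mean zero at $v$. On $C$, its conditional mean has constant sign and absolute value at least $\eta$. Choose the signs to make these means positive on $C$, and multiply the factors. $\blacksquare$

### A.3 Proof of Theorem 1

Fix a class $u$ of the first model. Call the remaining $2k-1$ classes of the two models *rivals*. Assigning rivals to distinct proxies gives a bridge: for each rival, use the factor that vanishes at its mean on its proxy. The value of this bridge at $u$ is, up to sign, the product of the corresponding distances from $u$.

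In each case of the theorem we define when a class $u'$ of the second model is a *partner* of $u$, and prove two claims.

- **(a)** If $u$ has no partner, some bridge of degree $2k-1$ vanishes at all rivals and has $|f(u)|\ge2^{2k-1}/\kappa$.
- **(b)** Let $u'$ be a partner and let $i_0$ be any proxy. Some bridge of degree $2k-2$ avoids $i_0$ and vanishes at all rivals except possibly $u'$. Each factor has absolute value at least $\zeta/4$ at $u$, and $|f(u)|\ge2^{2k-2}\cdot8/(\zeta\kappa)$.

**Diverse models.** Join a rival to each proxy on which its mean differs from that of $u$ by at least $\zeta/4$. A partner is a class of the second model with no neighbors. Consider a nonempty set of rivals, with $a$ from the first model and $b$ from the second.

If $a\ge1$, apply diversity to these $a$ classes together with $u$. This gives at least $2a+1$ neighbors.

For (a), if $b\ge1$ there are also at least $2b-1$ neighbors. For $b\ge2$ this follows from diversity, since two means at distance $\zeta$ cannot both be within $\zeta/4$ of the mean of $u$. For $b=1$ it holds because there is no partner. The set thus has at least $a+b$ neighbors. Hall's theorem gives a bridge with $|f(u)|\ge(\zeta/4)^{2k-1}$, as required.

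For (b), consider sets that exclude $u'$. If $b\ge1$, the $b$ classes together with $u'$ are $\zeta$-split by $2b+1$ proxies. On each such proxy, one of the $b$ classes is at least $\zeta/2$ from $u'$, and hence at least $\zeta/4$ from $u$. The set therefore has at least $2\max(a,b)+1\ge a+b+1$ neighbors. Hall's condition survives the deletion of $i_0$, and $|f(u)|\ge(\zeta/4)^{2k-2}$, as required.

**Separated models.** Pair the $2k-1$ separated proxies of the first model with those of the second, pairing each common proxy with itself. Call each pair a *slot*. In a slot, a rival uses the proxy belonging to its own model. Its *distance* is the absolute difference between its mean and that of $u$ on this proxy. Different slots use different proxies.

In one slot, at most $4d/\zeta+2$ rivals have distance at most $d$. At most one has distance below $\zeta/4$, and it belongs to the second model. Call that rival *forbidden* in the slot. A partner is a rival that is forbidden in every slot.

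Clip each distance to $[\zeta/4,k\zeta]$, call the result $\tilde d$, and assign the cost $\log(k\zeta/\tilde d)\in[0,\log4k]$. The $j$th smallest clipped distance in a slot is at least $j\zeta/12$. So for any $t\in\{2k-2,2k-1\}$ rivals, the mean cost in a slot is at most
$$\frac1t\sum_{j=1}^t\log\frac{12k}j\le\log\frac{12ek}t\le\log33.$$
Averaging over bijections, any $t$ rivals can be assigned to any $t$ slots at total cost at most $t\log33$.

For (a), take $t=2k-1$. Each forbidden placement costs $\log4k$, so there are at most $t\log33/\log4k$ of them. A rival in a forbidden slot is allowed in some other slot, because it is not a partner. Swap the occupants of the two slots. Both placements are now allowed, since the first slot forbids only one rival. The total cost rises by at most $\log4k$.

After all such repairs the cost is at most $2t\log33$. Hence $|f(u)|\ge(k\zeta/1089)^{2k-1}\ge2^{2k-1}/\kappa$.

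For (b), remove $u'$ and the slot containing $i_0$, or any slot if none contains it. No remaining placement is forbidden. Thus
$$|f(u)|\ge\Big(\frac{k\zeta}{33}\Big)^{2k-2}\ge\frac{8k}{2200}\Big(\frac{k\zeta}{1100}\Big)^{2k-2}=\frac{2^{2k-2}\cdot8}{\zeta\kappa}.$$

**Comparison of the parameters.** If $u$ had no partner, (a) and (1) would give $\pi_u\le\kappa\delta$, a contradiction. Let $u'$ be a partner and take $f$ from (b). Applying (1) to $(W_{i_0}-m'_{i_0u'})f$, for each $i_0$, gives
$$\Delta:=\max_i|m_{iu}-m'_{iu'}|\le\frac{\zeta\kappa\delta}{4\pi_u}\le\frac{\zeta}{32k}.$$
Distinct classes of the first model differ by at least $\zeta$ on some proxy. Therefore $u\mapsto u'$ is a bijection.

Write $f(u')/f(u)=1+\xi$. Each factor changes by a relative amount at most $4\Delta/\zeta$, so
$$|\xi|\le e^{8k\Delta/\zeta}-1\le\frac{16k\Delta}{\zeta}\le\frac{4k\kappa\delta}{\pi_u}\le\frac12.$$
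Applying (1) to $f$ gives $|\pi_u-(1+\xi)\pi'_{u'}|\le\zeta\kappa\delta/8$. Consequently,
$$|\pi_u-\pi'_{u'}|\le2\big(\zeta\kappa\delta/8+|\xi|\pi_u\big)\le9k\kappa\delta.\qquad\blacksquare$$

### A.4 Proof of Theorem 2

**Upper bound.** Take $\kappa$ from case 2 of Theorem 1 and put $\delta=\varepsilon\pi_{\min}/(40k\kappa)$. With $O(\delta^{-2}k\log n)$ samples, all moments of order at most $2k-1$ are accurate to $\delta$ with probability $0.99$. Output any $\zeta$-separated model that fits them to within $\delta$. The true model is feasible, and Theorem 1 applies with $2\delta$. Polynomial factors in $k$ are absorbed into $C_0$.

**Lower bound.** Let $\pi_u=1/k$, and let every proxy have means
$$x_u=\tfrac14+2\zeta(u-1)\in[\tfrac14,\tfrac34].$$
Put $\mu_j=\sum_u\pi_ux_u^j$. By Hermite interpolation, the map $(\pi,x)\mapsto(\mu_0,\dots,\mu_{2k-1})$ has nonsingular Jacobian. Hence there is a smooth curve of models, indexed by small $t$, that keeps $\mu_0,\dots,\mu_{2k-2}$ fixed and adds $t$ to $\mu_{2k-1}$.

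Using the nodes at $t=0$, define
$$\ell(x)=\prod_{u\ge2}\frac{x-x_u}{x_1-x_u},\qquad H(x)=\big(1-2\ell'(x_1)(x-x_1)\big)\ell(x)^2.$$
The polynomial $H$ equals one at $x_1$, vanishes at the other nodes, and has zero derivative at every node. Differentiating $\sum_u\pi_u(t)H(x_u(t))$ shows that $\dot\pi_1(0)$ equals the coefficient of $x^{2k-1}$ in $H$. Since $|\ell'(x_1)|\ge1/(2\zeta)$,
$$|\dot\pi_1(0)|\ge\frac2{(2\zeta)^{2k-1}((k-1)!)^2}\ge\frac2{(2k\zeta)^{2k-1}}.$$

Take $t=2\varepsilon(2k\zeta)^{2k-1}$. For small $\varepsilon$, the new model is $\zeta$-separated and has weights at least $1/(2k)$. It is more than $2\varepsilon$ from the original model under every relabeling.

The probability of each outcome in $\{0,1\}^{2k-1}$ changes by $\pm t$, and was originally at least $4^{-(2k-1)}$. The Kullback–Leibler divergence is therefore at most $\chi^2\le8^{2k-1}t^2$. A successful estimator distinguishes the two models with errors at most $0.1$. Pinsker's inequality then gives $N\,8^{2k-1}t^2\ge1$, so
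$$N\ge\tfrac14\varepsilon^{-2}(6k\zeta)^{-(4k-2)}.\qquad\blacksquare$$

### A.5 Proof of Theorem 4

We may round $\zeta,\pi_{\min},\varepsilon$ down to powers of two. Work on the event that the moments are accurate and the pool is saturated. Each acquisition matrix has at most $n^2k^{O(k)}$ entries, so acquisition takes time $n^2k^{O(k)}N$.

By Theorem 3, the true model is feasible in every fitting problem. Apply Theorem 1 with margin $\eta/2$ and moment error $2\delta$. By (2), every feasible model has weights within $0.45\varepsilon$ and means within $\eta\varepsilon/80$ of the truth. True classes are at least $\eta$ apart on $Q$ in the maximum norm. Nearest-neighbor matching therefore aligns the fits correctly. It remains to compute them.

**Part 1.** We use the following result of Renegar (1992). Consider a satisfiable Boolean combination of $s$ polynomial inequalities on $[0,1]^v$, of degree at most $d$ and with $L$-bit coefficients. A point within $\alpha$ of a solution can be found using $(sd)^{O(v)}\mathrm{poly}(L,\log(1/\alpha))$ operations and evaluations of the Boolean formula.

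Diversity is a Boolean combination of linear inequalities. Thus $v,d\le\mathrm{poly}(k)$, and our formula has size $2^{\mathrm{poly}(k)}$. Taking $\alpha=\eta\varepsilon/80$ proves part 1.

**Part 2.** We first prove a spanning claim. Suppose that every pair of classes is $\eta$-split by $k-1$ available proxies. Then there is a set $S$ of $k-1$ available proxies such that the matrix $H_S$ with rows $m_A$, $A\subseteq S$, satisfies
$$\sigma_k(H_S)\ge k^{-1/2}\big(\eta/(2k^3)\big)^{k-1}. \tag{3}$$

We construct orthonormal vectors $e_1,\dots,e_k$, starting from $e_1=\mathbf1/\sqrt k$. Suppose that $e_1,\dots,e_r$, with $r<k$, are combinations of products $m_A$ of $r-1$ chosen proxies, with coefficient $\ell_1$-norms at most $L_r$. We may take $L_1=1$. Let $P$ be the orthogonal projection onto their span.

The matrix $\mathrm{Id}-P$ has trace at least one and zero row sums. Hence $|P_{uv}|\ge k^{-2}$ for some $u\ne v$. Choose an unused proxy $i$ that $\eta$-splits this pair, and let $D=\operatorname{diag}(m_i)$. In operator norm,
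$$\|(\mathrm{Id}-P)DP\|=\|DP-PD\|\ge\eta/k^2.$$
So some unit vector $x$ in the span has $\|Dx-PDx\|\ge\eta/k^2$. Normalize this difference to obtain $e_{r+1}$. We may take $L_{r+1}=2k^3L_r/\eta$. At the end, a matrix of norm at most $\sqrt kL_k$ multiplies $H_S$ to an orthogonal matrix. This proves (3).

The pool is pairwise $\eta$-separated. Applying the claim twice gives disjoint $S,T\subseteq Q$ satisfying (3), and every pair is still $\eta$-split by a remaining proxy. For the fit on $Q\cup\{i\}$, let $R=(Q\cup\{0,i\})\setminus(S\cup T)$. The moments $\mathbb E[W_AW_BW_j]$, for $A\subseteq S$, $B\subseteq T$ and $j\in R$, form the tensor
$$\sum_u\pi_u(H_S)_{\cdot u}\otimes(H_T)_{\cdot u}\otimes(m_{ju})_{j\in R}.$$

We use the robust form of Jennrich's algorithm (Bhaskara et al., 2014). Suppose that a sum of $k$ rank-one three-way tensors meets these conditions:

- Its dimensions are at most $K$, and its factor norms lie in $[1/K,K]$.
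- Its first two factor matrices have $\sigma_k\ge1/K$.
- Its third factors span lines at pairwise angles at least $1/K$.

Then entrywise accuracy $\alpha/\mathrm{poly}(K)$ suffices to recover the rank-one terms within $\alpha$, with constant success probability, in time $\mathrm{poly}(K,\log(1/\alpha))$.

Our tensor meets these conditions with $K=(k/\zeta)^{O(k)}/\pi_{\min}$. For the angle condition, note that any two third factors have a $2\times2$ minor of absolute value at least $\eta$.

Each rank-one term contains $\pi_u$ and all the products $\pi_um_{ju}$ as entries. Take $\alpha$ to be a small constant times $\delta\pi_{\min}/k^2$, and increase $N$ to obtain the required accuracy. After clipping the parameters to $[0,1]$ and normalizing the weights, we obtain a feasible model.

Try all $k^{O(k)}$ choices of $S,T$, repeat each $O(\log n)$ times, and keep any output that passes the feasibility check. All $n$ fits succeed with probability at least $0.99$, within the stated resources. $\blacksquare$

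## B Guarantees for proxy acquisition

We prove Theorem 3. Each round adds at most $k$ proxies, which gives the size bound.

**Saturation preserves the assumptions.** Let $Q$ be saturated and $|C|\ge2$. If an outside proxy $\zeta$-splits $C$, then some pair in $C$ is $\eta$-split by $2k-1$ proxies of $Q$. Otherwise, all proxies that $\zeta$-split $C$ already belong to $Q$. This proves both preservation statements.

**A measure of progress.** Define
$$\Phi(Q)=\sum_{u<v}\min\{s_Q(\{u,v\}),\,2k-1\}<k^3.$$
We show that whenever $Q$ is not saturated, the next round increases $\Phi$ with probability at least $1/(ek)$. The expected number of rounds before saturation is then at most $ek^4$. Saturation persists as $Q$ grows, so Markov's inequality completes the proof.

**Residuals in one round.** The population version of $\hat M$ has rank at most $k$. Its entries are moments of order at most $k+1\le2k-1$. For a candidate $i$, let $\beta_b$ be the coefficients from Lemma 1, where $b$ runs over the selected proxies. Set
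$$r=m_i-\sum_b\beta_bm_b,\qquad\text{so that}\quad \sum_b|\beta_b|\le2k.$$
For every column $(A,j)$,
$$|\langle r\,m_Am_j\rangle|\le\big(2(k+1)^2+2k+1\big)\delta\le6k^2\delta.$$
By (2), $\delta\le\pi_{\min}(\eta/2)^k/15$. Hence every bridge $f$ on $Q$ of degree at most $k-1$ satisfies
$$|\langle r\,f\,m_j\rangle|\le3k^22^k\delta\le\frac{k^2\pi_{\min}\eta^k}{5}\qquad(j\in J). \tag{4}$$

It suffices to find a candidate $i$ and a pair $u,v$ such that
$$s_Q(\{u,v\})\le2k-2,\qquad |m_{iu}-m_{iv}|\ge\zeta,\qquad |r_u|,|r_v|\le k^2\eta=\zeta/4. \tag{5}$$
Indeed, (5) gives $\big|\sum_b\beta_b(m_{bu}-m_{bv})\big|\ge\zeta/2$. Some selected proxy then has $|m_{bu}-m_{bv}|\ge\zeta/(4k)=k\eta$. It places $u$ and $v$ in different LECs, so $\Phi$ increases.

**Case 1: $s_Q(C)\ge|C|-1$ for every nonempty $C$.** Since $Q$ is not saturated, some outside proxy $i$ and some pair $u,v$ meet the first two conditions of (5). With probability $1/k$, this proxy is a candidate.

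Every singleton minimizes $s_Q(C)-|C|$. Apply (4) with $j=0$ and the bridge $f_{\{u\}}$ of Lemma 2. This gives $|r_u|\le k^2\eta/5$, and the same argument applies to $v$. Thus (5) holds.

**Case 2: $s_Q(C)\le|C|-2$ for some nonempty $C$.** Choose $C$ to minimize $s_Q(C)-|C|$. Then $|C|\ge2$, and every pair in $C$ meets the first condition of (5). A proxy in $Q$ that $\zeta$-splits $C$ is counted by $s_Q(C)$. By Assumption 1, at least $|C|+1$ outside proxies therefore $\zeta$-split $C$.

Restrict the vectors $m_j$ of all outside proxies to $C$, and consider them modulo constant vectors. Their span has dimension at most $|C|-1$. Choose a basis among them of maximal volume, indexed by a set $Z$. By Cramer's rule, every outside proxy has a representation on $C$ of the form
$$m_j=\alpha_0\mathbf1+\sum_{z\in Z}\alpha_zm_z,\qquad |\alpha_z|\le1,\quad|\alpha_0|\le k. \tag{6}$$

Since $|Z|\le|C|-1$, some outside proxy $i\notin Z$ $\zeta$-splits a pair $u,v\in C$. The event that $i\in I$ and $Z\subseteq J$ has probability at least
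$$\frac1k\Big(1-\frac1k\Big)^{k-1}\ge\frac1{ek}.$$

On this event, apply (6) to $i$ and to the selected proxies. It expresses $r$ on $C$ as a combination of probe vectors, with coefficient $\ell_1$-norm at most $2k(2k+1)\le5k^2$. The bridge $f_C$ vanishes outside $C$, so (4) yields
$$\langle f_C\,r^2\rangle\le k^4\pi_{\min}\eta^k.$$
All terms on the left are nonnegative, and $f_C\ge\eta^{k-2}$ on $C$. Therefore $|r_w|\le k^2\eta$ for every $w\in C$. This gives (5) and completes the proof. $\blacksquare$
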